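# Nearly Minimax Optimal Uniform Policy Evaluation in Linear MDPs with Next-State Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many episodes are needed to learn the transitions of an episodic inhomogeneous linear Markov decision process (MDP) well enough to predict the value of every policy in a large class. Let $d$ be the feature dimension and $H$ the episode length. For classes with $e^{\widetilde O(d)}$ decision rules per stage, such as greedy policies of finite precision, the minimax answer at small accuracy $\epsilon$ is $\widetilde\Theta(d^2H^{7/2}/\epsilon^2)$. The upper bound uses a regression in which each sample has a different weight for each possible next state. Its error is governed by fourth moments, and no choice of one weight per sample has the same guarantee. The same method solves reward-free exploration in $\widetilde O(d^2H^{10/3}/\epsilon^2)$ episodes, improving the $\widetilde O(d^2H^4/\epsilon^2)$ bound of Hu et al. (2023). Planning for all rewards is therefore polynomially cheaper than evaluating all greedy policies for one reward. Our results are statistical, and the algorithm does not run in polynomial time.

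## 1 Introduction

Model-based reinforcement learning (RL) fits the dynamics once and uses the fit to answer many questions. In tabular MDPs this approach is well understood. The empirical transition matrix obeys Bernstein's inequality for every value function. After $\widetilde O(|\mathcal S|^2|\mathcal A|H^3/\epsilon^2)$ episodes it evaluates all policies for all rewards (Ménard et al., 2021), and merely planning for all rewards costs as much (Ridel & Cohen, 2026).

Linear function approximation removes the dependence on the number of states. Hu et al. (2022) estimate the whole transition model of a linear MDP by weighted regression. With the correction due to He et al. (2022a), their algorithm has nearly minimax regret, so it learns one optimal policy with horizon dependence $H^3$. However, each sample receives a single weight, tuned to the variance of a single value function. This raises a question. *What does it cost to make the estimated model accurate for all policies, and is one weight per sample the right way to fit it?*

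We answer both parts with an algorithm based on next-state weighted regression (NSWR).

**Table 1.** Leading number of episodes in linear MDPs, omitting logarithms and the factor $\epsilon^{-2}$.

| Problem | Source | Episodes |
|---|---|---|
| Uniform evaluation | NSWR (**this paper**) | $d^2H^{7/2}$ |
| | Lower bound (**this paper**) | $d^2H^{7/2}$ |
| Reward-free exploration | Wang et al. (2020) | $d^3H^6$ |
| | Wagenmaker et al. (2022) | $d^2H^5$ |
| | Hu et al. (2023) | $d^2H^4$ |
| | NSWR (**this paper**) | $d^2H^{10/3}$ |
| | Lower bound (Hu et al., 2023) | $d^2H^3$ |

We make three contributions.

- We introduce next-state weights that need no estimate of transition probabilities. We prove an elliptical potential lemma for them and separate them from all per-sample weights.
- We determine the minimax cost of uniform evaluation up to logarithms, for all $d\ge10$, $H\ge4$ and small $\epsilon$.
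- We lower the horizon exponent of reward-free exploration from $4$ to $10/3$.

**Notations.** We write $\|x\|_A^2=x^\top Ax$, and $[y]_{[0,H]}$ for truncation to $[0,H]$. Unmarked norms are Euclidean or operator norms. The letters $C,c$ denote absolute constants, and $\widetilde O$ hides logarithms.

## 2 Related Work

**Weighted Regression.** Inverse-variance weights give optimal regret in linear mixture MDPs (Zhou et al., 2021) and linear MDPs (He et al., 2022a; Agarwal et al., 2022; Hu et al., 2022). They also improve the evaluation of one policy (Min et al., 2021). These methods use one weight per sample. Weights that cap elliptical potentials appear in Hu et al. (2022), He et al. (2022b) and Zhao et al. (2023), and we borrow this device. Separate weights for separate outcomes are classical in minimum chi-square estimation (Neyman, 1949). They require estimates of the outcome probabilities, which are unavailable in large state spaces.

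**Uniform Evaluation and Exploration.** Yin et al. (2021) study uniform evaluation from offline tabular data. We know of no earlier tight horizon dependence for linear MDPs. Our first phase uses the covering procedure of Wagenmaker et al. (2022). Our second is a greedy experimental design in the style of Wynn (1970); see Wagenmaker & Jamieson (2022) for design in linear MDPs. We also use the law of total variance, as in Azar et al. (2017).

## 3 Preliminaries

We consider a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$ and a fixed initial state $s_1$.

**Definition 3.1 (Linear MDP; Jin et al., 2020).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ and unknown vector measures $\mu_h$ such that $\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h$. Writing $\mu_hf=\int f\,d\mu_h$, we assume $\|\mu_hf\|\le\sqrt d\,\|f\|_\infty$. A *reward* is a sequence $r_h=\phi^\top\theta_h\in[0,1]$ with $\|\theta_h\|\le\sqrt d$.

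Given a reward, $V_h^\pi$ and $V_h^*$ are the usual value functions.

**Learning Protocol.** The learner receives a finite set $\Pi_0$ of decision rules $\mathcal S\to\mathcal A$, and we put $\Pi=\Pi_0^H$. It explores with arbitrary policies and then answers queries without further interaction.

- In *uniform evaluation*, it must estimate $V_1^\pi(s_1)$ within $\epsilon$ for every reward and every $\pi\in\Pi$.
- In *reward-free exploration*, it must return an $\epsilon$-optimal policy for every reward.

All answers must be correct simultaneously with probability $1-\delta$.

**Function Classes.** Let the budget $N$ be a power of two, and set
$$\iota=\log(2dHN/\delta),\qquad \ell=d\iota+\log|\Pi_0|.$$
We write $\mathsf{poly}$ for a polynomial in $H$ and $\ell$ with absolute degree and coefficients.

Let $\mathcal N\ni0$ be a $1/N$-net of the ball of radius $2H\sqrt d$, with $\log|\mathcal N|\le Cd\iota$. We add to $\Pi_0$ the greedy rules $s\mapsto\arg\max_a\phi(s,a)^\top w$ for $w\in\mathcal N$. This changes $\ell$ by a constant factor. Define
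$$V_{\varpi,w}(s)=[\phi(s,\varpi(s))^\top w]_{[0,H]},\qquad \mathcal V=\{V_{\varpi,w}:\varpi\in\Pi_0,\ w\in\mathcal N\},$$
and $\mathcal F=\{V-j:V\in\mathcal V,\ j=0,\dots,H\}$. Then $\log|\mathcal F|\le C\ell$.

We often omit the stage index. Inside an expectation at stage $h$, $(s,a,s')$ stands for $(s_h,a_h,s_{h+1})$.

## 4 Model Estimation in Linear MDPs

### 4.1 One Weight per Sample

For a countable state space, the estimator of Hu et al. (2022) minimizes, up to a ridge term,
$$\sum_z\sum_kW_k\big(\phi_k^\top\mu(z)-\mathbf 1\{s'_k=z\}\big)^2.\tag{1}$$
Here $1/W_k$ is a corrected estimate of the variance of $V^*(s'_k)$. Along a policy's own trajectories, its value function has variance $O(H)$ per stage on average, although its range is $H$. The weights exploit this gap.

### 4.2 A Barrier for Per-Sample Weights

One might recompute the weights for each policy. But most samples were collected by other policies, and the relevant variance can be of order $H^2$ on those samples.

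Consider one transition with features $(e_j,y)$, where $j\in\{1,\dots,H\}$, $H\ge2$ and $y\in\{\pm1\}^p$. The next state $z\in\{0,1\}^H$ has independent coordinates. Coordinate $j$ has mean $1/H$ and the others have mean $1/2$. The quantity of interest at $(e_j,y)$ is the mean of $V_j(z)=Hz_j$, whose variance there is only $H-1$.

**Proposition 4.1.** Fix any $N$ sample features $\phi_k$ in this example. There is a pair $(j,y)$ such that every estimator $\sum_kc_kV_j(s'_k)$ with nonrandom coefficients satisfying $\sum_kc_k\phi_k=(e_j,y)$ has variance at least $pH^2/(6N)$.

*Proof.* Choose $j$ used at most $N/H$ times, and let $\sigma_k^2=\operatorname{Var}V_j(s'_k)$. Then $\sum_k\sigma_k^{-2}\le6N/H^2$. Let $y_k$ be the second block of $\phi_k$. Averaging over $y$ gives a $y$ with $\sum_k\langle y_k,y\rangle^2/\sigma_k^2\le6pN/H^2$. Apply Cauchy–Schwarz to $p=\sum_kc_k\langle y_k,y\rangle$. ∎

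This covers the minimizer of (1) for any weights, including the true inverse variances. For $p\ge H$ the variance is $\Omega(dH^2/N)$, the same order as with no variance information.

## 5 Next-State Weights for Linear MDPs

### 5.1 Next-State Weighted Regression

Objective (1) is a separate regression for each next state $z$, so we may replace $W_k$ by $W_k(z)$. Suppose sample $k$ was collected to estimate the mean of a function $f_k$. We increase its weight at the next states where $f_k$ is large.

**Proposition 5.1.** Fix spanning features $\phi_1,\dots,\phi_N$ with independent next states $s_k'$, and bounded functions $f_k$ with $\mathbb Ef_k(s'_k)^4\le\vartheta^2$. Put
$$W_k(z)=1+\frac{f_k(z)^2}{\vartheta},\qquad \Lambda(z)=\sum_kW_k(z)\phi_k\phi_k^\top,\qquad \widehat\mu=\sum_kW_k(s'_k)\Lambda(s'_k)^{-1}\phi_k\,\delta_{s'_k}.$$
Then $\widehat\mu$ is unbiased, and $\sum_j\operatorname{Var}(\phi_j^\top\widehat\mu f_j)\le4d\vartheta$.

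*Proof.* We have $\mathbb E\widehat\mu(dz)=\sum_kW_k(z)\Lambda(z)^{-1}\phi_k\phi_k^\top\mu(dz)=\mu(dz)$. Let $\Lambda=\sum_k\phi_k\phi_k^\top$. For every $z$,
$$\sum_jf_j(z)^2\phi_j\phi_j^\top\preceq\vartheta\Lambda(z),\qquad \Lambda(z)\succeq\Lambda.$$
By independence, the sum of variances is therefore at most
$$\vartheta\sum_k\mathbb E\Big[W_k(s'_k)^2\|\phi_k\|^2_{\Lambda(s'_k)^{-1}}\Big]\le4\vartheta\sum_k\|\phi_k\|^2_{\Lambda^{-1}}=4d\vartheta.\qquad∎$$

In the example of Section 4.2, sample all features equally often and take $\vartheta=H^{3/2}$. By symmetry, every quantity of interest is estimated with variance at most $4dH^{3/2}/N$. This beats all per-sample weights by a factor of order $\sqrt H$.

### 5.2 Exploration

We start from a crude exploration guarantee, derived in Appendix A.

**Lemma 5.2 (Coverage).** There is $\chi=\mathsf{poly}$, with $\chi\ge d+\iota$, such that the following holds for every $n\le N$. A procedure using at most $n$ episodes collects transitions whose Gram matrices $\Lambda_h=I+\sum\phi\phi^\top$ satisfy, with probability $1-\delta/N$,
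$$\mathbb E_\pi\|\phi(s_h,a_h)\|^2_{\Lambda_h^{-1}}\le\chi/n\quad\text{for all stages }h\text{ and all policies }\pi.$$

A *target* is a tuple $\tau=(\pi,V_1,\dots,V_H)\in\Pi\times\mathcal V^H$, with $V_{H+1}=0$. Its increments and variation are
$$D_h(s,z)=V_{h+1}(z)-\lfloor V_h(s)\rfloor,\qquad R(\tau)=\sum_h\mathbb E_\pi D_h(s,s')^2.$$
Note that $D_h(s,\cdot)\in\mathcal F$ and $|D_h|\le H$. We introduce a dummy state $\circ$ with $D_h(s,\circ)=0$.

**Algorithm 1 (NSWR).** The tuning parameter is $\kappa\in[1,H]$. Set
$$\alpha^2=d\kappa,\qquad\vartheta=\sqrt\kappa\,H^{3/2},\qquad B=H^2\chi^{3/2},\qquad\lambda=\frac{c}{d^3H^2\chi\ell},$$
with $c$ small. Let $T$ be the least power of two that is at least $3HB^2/\lambda$. All matrices and weights are maintained at every stage.

*Step 1 (Coverage).* Run Lemma 5.2 twice, independently, with $n=N$. Use the Gram matrix $\Lambda$ of the first run to change coordinates:
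$$x(s,a)=\sqrt N\Lambda^{-1/2}\phi(s,a),\qquad\nu=N^{-1/2}\Lambda^{1/2}\mu.$$
Thus $\mathbb Pf=x^\top\nu f$ and $\mathbb E_\pi\|x\|^2\le\chi$. Let $\bar\nu$ be the ordinary ridge estimate from the second run, expressed in these coordinates.

*Step 2 (Screening).* Find a set $\mathcal T$ containing all targets with $R\le8H^2$ and none with $R>9H^2$.

*Step 3 (Design).* Set $\Sigma_1(z)=\lambda I$ for $z\in\mathcal S\cup\{\circ\}$, and abbreviate $\Sigma_t=\Sigma_t(\circ)$. For $t=1,\dots,T$, do the following.

(a) Put $u_t(x)=\mathbf 1\{\|x\|\le B\}\min\{1,\alpha/\|x\|_{\Sigma_t^{-1}}\}$. For $f\in\mathcal F$, define
$$M_t(f)=\frac1T\sum_{i<t}\mathbb E_{\pi^i}\Big[f(s')^2W_i(s,s')^2\,\Sigma_t(s')^{-1}xx^\top\Sigma_t(s')^{-1}\Big].$$
Find estimates with $B^{-2}I\preceq\widetilde M_t(f)-M_t(f)\preceq2B^{-2}I$.

(b) Estimate within $1$, for every $\tau\in\mathcal T$, the score
$$J_t(\tau)=\sum_h\mathbb E_\pi\Big[u_t(x)\Big(\|x\|^2_{\Sigma_t^{-1}}+\vartheta^{-1}\|x\|^2_{\widetilde M_t(D_h(s,\cdot))}\Big)\Big].$$
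Let $\tau^t$ maximize the estimate. Denote its policy by $\pi^t$ and its increments by $D^t$.

(c) With $x=x(s,\pi_h^t(s))$, define
$$W_t(s,z)=u_t(x)\big(1+D^t_h(s,z)^2/\vartheta\big),\qquad A_t(z)=\mathbb E_{\pi^t}[W_t(s,z)xx^\top].$$
Find estimates satisfying $0\preceq\widetilde A_t(z)-A_t(z)\preceq\lambda I$ and $\widetilde A_t(z)\succeq\widetilde A_t(\circ)$ for all $z$. Set $\Sigma_{t+1}(z)=\Sigma_t(z)+\widetilde A_t(z)/T$.

*Step 4 (Regression).* Let $t^*$ minimize the estimated score of $\tau^t$. Write $u,\Sigma,\Sigma(z),\widetilde M,J$ for the objects of round $t^*$. Run each $\pi^i$, $i<t^*$, for $N/T$ fresh episodes. If episode $k$ uses $\pi^i$, put $W^k(z)=W_i(s_k,z)$. Define
$$\widehat\nu f=\bar\nu f+\frac1N\sum_k\int f(z)W^k(z)\Sigma(z)^{-1}x_k\,\big(\delta_{s'_k}-x_k^\top\bar\nu\big)(dz).\tag{2}$$
Define $\widehat\nu^\circ$ in the same way, with $W^k(\circ),\Sigma$ replacing $W^k(z),\Sigma(z)$.

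Formula (2) is the classical one-step correction of $\bar\nu$, applied to the regression of Section 5.1. Appendix A implements Steps 2 and 3 with $\mathsf{poly}$ episodes, without using the second coverage run.

### 5.3 Answering Queries

For a large constant $C_0$, let
$$b(x,f)=C_0\sqrt{\ell/N}\,\big(\|x\|_{\widetilde M(f)}+\|x\|_{\Sigma^{-1}}\big).$$
For $V\in\mathcal V$, the confidence set $\mathcal C(V)$ consists of all $v\in\mathbb R^d$ such that

1. $\|v-\bar\nu V\|\le C_0H\sqrt{\chi\ell/N}$;
2. $|x^\top v-j-x^\top\widehat\nu(V-j)|\le b(x,V-j)$ for all $x=x(s,a)$ and $j=0,\dots,H$;
3. $\|\sqrt N\Lambda^{-1/2}v\|\le H\sqrt d$.

Let $\widehat v(V)$ be the projection of $\widehat\nu^\circ V$ onto this closed convex set in the norm $\|\cdot\|_\Sigma$, or zero if the set is empty.

Given a reward, start from $\widehat V_{H+1}=0$. At stage $h$, round $\theta_h+\sqrt N\Lambda_h^{-1/2}\widehat v_h(\widehat V_{h+1})$ to $w_h\in\mathcal N$.

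- To *evaluate* $\pi$, set $\widehat V_h=V_{\pi_h,w_h}$.
- To *plan*, let $\widehat\pi_h$ be greedy for $w_h$ and set $\widehat V_h=V_{\widehat\pi_h,w_h}$.

In both cases the Bellman error is $e_h=\phi^\top w_h-r_h-\mathbb P_h\widehat V_{h+1}$.

## 6 Main Results

### 6.1 Statistical Complexity

Throughout, $N\ge\mathsf{poly}$ for a sufficiently large polynomial. Algorithm 1 then uses at most $4N$ episodes.

**Theorem 6.1 (Uniform Evaluation).** Take $\kappa=1$. With probability $1-\delta$, for every reward and every $\pi\in\Pi$,
$$|\widehat V_1(s_1)-V_1^\pi(s_1)|\le C\iota\sqrt{d\ell H^{7/2}/N}.$$

**Theorem 6.2 (Reward-Free Exploration).** Take $\kappa=H^{1/3}$, and let $\Pi_0$ contain only the greedy rules of $\mathcal N$. With probability $1-\delta$, for every reward,
$$V_1^*(s_1)-V_1^{\widehat\pi}(s_1)\le C\iota^{3/2}\sqrt{d^2H^{10/3}/N}.$$

*Proof Sketch.* The increments of a value function have total second moment $O(H^2)$, and hence total fourth moment $O(H^4)$. The average fourth moment is $O(H^3)$, so Proposition 5.1 suggests an effective variance of $H^{3/2}$. Adding errors over $H$ stages gives $H^{7/2}$.

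For planning, we use next-state weights only where $\|x\|_{\Sigma^{-1}}>\alpha$. An episode has $\widetilde O(H/\kappa)$ such steps in expectation, which reduces their cost to $H^{7/2}/\sqrt\kappa$. For $\kappa=H^{1/3}$, the other steps cost $\kappa H^3$, because an optimal value function has small total variance along every policy. The two costs are then equal. Full proofs are in Appendix C. ∎

**Theorem 6.3 (Lower Bound).** Let $d\ge10$, $H\ge4$ and $0<\epsilon\le H/4000$. There are features, one known reward, and a set $\Pi_0$ of at most $2^d\sqrt H$ greedy rules with the following property. Suppose a learner uses at most $N$ episodes and, in every linear MDP with these features, evaluates all of $\Pi$ within $\epsilon$ with probability at least $0.9$. Then
$$N\ge\frac{c\,d^2H^{7/2}}{\epsilon^2\log H}.$$

The proof is in Appendix D. It needs no lower bound on $N$.

**Remark 6.4.** When $\log|\Pi_0|=\widetilde O(d)$ and $\epsilon\le1/\mathsf{poly}$, Theorems 6.1 and 6.3 match up to logarithms. Theorems 6.2 and 6.3 separate planning from evaluation by a factor $\widetilde\Omega(H^{1/6})$. We do not claim that $10/3$ is the optimal exponent for planning.

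### 6.2 Computational Complexity

The number of episodes does not depend on $|\mathcal S|$ or $|\mathcal A|$, and no reachability assumption is needed. However, Steps 2 and 3 enumerate exponentially many targets, and $\mathcal C(V)$ has constraints for every state–action pair. The earlier reward-free algorithms in Table 1 are computationally efficient, and ours is not.

## 7 Mechanism Behind the Exponents

The lemmas below hold on a common event of probability $1-\delta$.

### 7.1 A Fourth-Moment Elliptical Potential Lemma

Proposition 5.1 controls an average over the sampled targets. The next lemma controls all targets at once.

**Lemma 7.1.** $\max_{\tau\in\mathcal T}J(\tau)\le CdH\iota$.

*Proof.* By the choice of $t^*$, the maximum is at most $2+T^{-1}\sum_tJ_t(\tau^t)$.

Fix a stage. Since $W_t\le2H$, we have $\widetilde A_t(z)/T\preceq\lambda I$. Therefore
$$\Sigma_t\preceq\Sigma_t(z)\preceq\Sigma_{t+1}(z)\preceq2\Sigma_t(z).$$
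Using $y\le2\log(1+y)$ on $[0,1]$, we get
$$\frac1T\sum_t\mathbb E_{\pi^t}\big[u_t\|x\|^2_{\Sigma_t^{-1}}\big]\le\sum_t\operatorname{tr}\big(\Sigma_t^{-1}(\Sigma_{t+1}-\Sigma_t)\big)\le2d\log(T+1)\le Cd\iota.\tag{3}$$

In the second part of the score, replacing $\widetilde M_t$ by $M_t$ costs at most $2$ per stage. For each fixed $z$,
$$\frac1{T\vartheta}\mathbb E_{\pi^t}\big[u_tD^t(s,z)^2xx^\top\big]\preceq\Sigma_{t+1}(z)-\Sigma_t(z).\tag{4}$$
Since $y\le2y/(1+y)$ on $[0,1]$,
$$\Sigma_t(z)^{-1}\big(\Sigma_{t+1}(z)-\Sigma_t(z)\big)\Sigma_t(z)^{-1}\preceq2\big(\Sigma_t(z)^{-1}-\Sigma_{t+1}(z)^{-1}\big).\tag{5}$$
Expand $M_t$ and fix the transition drawn from $\pi^i$. Apply (4) at its next state, and sum (5) over $t>i$. The sum telescopes to at most $2\Sigma_i^{-1}$. Hence
$$\begin{aligned}\frac1{T\vartheta}\sum_t\mathbb E_{\pi^t}\big[u_t\|x\|^2_{M_t(D^t(s,\cdot))}\big]&\le\frac2T\sum_i\mathbb E_{\pi^i}\big[W_i(s,s')^2\|x\|^2_{\Sigma_i^{-1}}\big]\\&\le\frac4T\sum_i\mathbb E_{\pi^i}\Big[u_i\|x\|^2_{\Sigma_i^{-1}}+\frac{\alpha^2}{\vartheta^2}D^i(s,s')^4\Big].\end{aligned}$$
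The last line uses $u_i\le1$ and $u_i\|x\|_{\Sigma_i^{-1}}\le\alpha$.

Each increment is now evaluated along its own policy. Thus $\sum_h\mathbb E_{\pi^i}(D_h^i)^4\le H^2R(\tau^i)\le9H^4$. Since $\alpha^2/\vartheta^2=d/H^3$, summing over stages and using (3) completes the proof. ∎

### 7.2 Confidence Sets and Bellman Errors

**Lemma 7.2.** At every stage and for every $V\in\mathcal V$, we have $\nu V\in\mathcal C(V)$.

For a given query, put $\beta_h=\|\widehat v_h(\widehat V_{h+1})-\nu_h\widehat V_{h+1}\|_\Sigma$.

**Lemma 7.3.** Let $\pi$ be the evaluated policy in an evaluation query, or any policy of $\Pi$ in a planning query. Then
$$\sum_h\mathbb E_\pi|e_h|\le C\iota\sqrt{\frac{d\ell H^{7/2}}{\sqrt\kappa\,N}}+C\sqrt{dH\iota\,\min\Big\{\frac{\ell\vartheta H}N,\ \sum_h\beta_h^2\Big\}}.$$

### 7.3 The Additional Gain for Planning

Over $L$ stages, rewards change an optimal value function by at most $L$. A few checkpoints therefore determine the whole sequence up to a residual of small range. This shortens the union bound over rewards.

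**Lemma 7.4.** If $\kappa=H^{1/3}$, every planning query satisfies $\sum_h\beta_h^2\le C\ell H^{7/3}/N$.

Lemma 7.2 is proved in Appendix B, and Lemmas 7.3 and 7.4 in Appendix C.

## 8 Conclusion

Uniform policy evaluation in linear MDPs has horizon exponent $7/2$. It is attained by letting the regression weights depend on the next state, which replaces the variance by the square root of a fourth moment. The same weights give exponent $10/3$ for reward-free exploration. The optimal exponent for that problem, and polynomial-time versions of our bounds, remain open.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Jin, Zhang (2022). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. arXiv:2212.06069.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
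- He, Zhao, Zhou, Gu (2022a). Nearly minimax optimal reinforcement learning for linear Markov decision processes. arXiv:2212.06132.
- He, Zhou, Zhang, Gu (2022b). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS.
- Hu, Chen, Huang (2022). Nearly minimax optimal reinforcement learning with linear function approximation. arXiv:2206.11489, corrected version.
- Hu, Chen, Huang (2023). Towards minimax optimal reward-free reinforcement learning in linear MDPs. ICLR.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. Canadian Journal of Mathematics.
- Klein, Rio (2005). Concentration around the mean for maxima of empirical processes. Annals of Probability.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko (2021). Fast active learning for pure exploration in reinforcement learning. ICML.
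- Min, Wang, Zhou, Gu (2021). Variance-aware off-policy evaluation with linear function approximation. arXiv:2106.11960.
- Neyman (1949). Contribution to the theory of the χ² test. First Berkeley Symposium.
- Ridel, Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. arXiv:2201.11206.
- Wagenmaker, Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS.
- Wang, Du, Yang, Salakhutdinov (2020). On reward-free reinforcement learning with linear function approximation. arXiv:2006.11274.
- Wynn (1970). The sequential generation of D-optimum experimental designs. Annals of Mathematical Statistics.
- Yin, Bai, Wang (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. AISTATS.
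- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.

## Appendix A. Coverage and Auxiliary Estimates

We use $\mathsf{poly}\le N$ high-probability statements, each at failure probability $\delta/N$. The quantities $B$, $1/\lambda$ and $T$ are all at most $\mathsf{poly}$. Two standard inequalities are needed.

**Ridge bound** (Abbasi-Yadkori et al., 2011). Consider an adaptive run of at most $N$ episodes, with Gram matrix $\Lambda$ and ridge estimate $\bar\mu f=\Lambda^{-1}\sum_k\phi_kf(s'_k)$. For a list of $e^m$ functions chosen independently of the run, with probability $1-\delta/N$,
$$\|(\bar\mu-\mu)f\|_\Lambda\le C\|f\|_\infty\sqrt{d\iota+m}\quad\text{for all }f\text{ in the list}.\tag{6}$$

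**Talagrand's inequality** (Klein & Rio, 2005). Let $S$ be a sum of independent centered vectors of norm at most $b_0$, and let $\Gamma$ be its covariance. With probability $1-e^{-m}$,
$$\|S\|\le C\big(\sqrt{\operatorname{tr}\Gamma}+\sqrt{m\|\Gamma\|}+mb_0\big).\tag{7}$$
In every application below, $mb_0\le\mathsf{poly}/N\le N^{-1/2}$, so the last term is absorbed.

### A.1 Proof of Lemma 5.2

We use the following guarantee for CoverTraj (Wagenmaker et al., 2022, Section 5). Given a stage $h$ and tolerances $\gamma_1,\dots,\gamma_m\in(0,1]$, it collects data and partitions the unit ball into $\mathcal X_1,\dots,\mathcal X_{m+1}$. With probability $1-\delta'$:

- every policy has its stage-$h$ feature in $\mathcal X_i$ with probability at most $2^{1-i}$;
- the collected data satisfy $\|\phi\|^2_{\Lambda_h^{-1}}\le\gamma_i^2$ on $\mathcal X_i$, for $i\le m$.

Its number of episodes is at most $\sum_i2^i\gamma_i^{-2}$ times a polynomial in $d$, $H$, $m$, $\log(1/\delta')$ and $\max_i\log(1/\gamma_i)$. Their normalization bounds the vector of total variations of $\mu_h$ by the square root of the dimension. Ours bounds it by $d$, so we pad the features to dimension $d^2$.

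Take $\gamma_i^2=2^{i-m}$. Since $\|\phi\|_{\Lambda_h^{-1}}\le1$ always,
$$\mathbb E_\pi\|\phi\|^2_{\Lambda_h^{-1}}\le(2m+1)2^{-m}.$$
Treating all stages costs $2^m\,\mathsf{poly}$ episodes. Choose the largest $m$ that fits the budget $n$. If none fits, the claim is trivial for large enough $\chi$. ∎

### A.2 Implementing Steps 2 and 3

**Lemma A.1.** Fix $e^{O(\ell)}$ functions $g:\mathcal S\times\mathcal A\to[0,\mathsf{poly}]$. With $\mathsf{poly}$ fresh episodes, all expectations $\mathbb E_\pi g(s_h,a_h)$ with $\pi\in\Pi$ can be estimated within any prescribed accuracy $1/\mathsf{poly}$.

*Proof.* Rescale $g$ to $[0,1]$ and run Lemma 5.2 with budget $n$. Put $F_h(s)=g(s,\pi_h(s))$. For $i=h-1,\dots,1$, project $\bar\mu_iF_{i+1}$ in the $\Lambda_i$-norm onto the Euclidean ball of radius $H\sqrt d$. Round the result to $w\in\mathcal N$ and put $F_i=V_{\pi_i,w}$.

All regressed functions belong to a fixed list of size $e^{O(\ell)}$. By (6),
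$$|F_i(s)-\mathbb P_iF_{i+1}(s,\pi_i(s))|\le CH\sqrt\ell\,\|\phi(s,\pi_i(s))\|_{\Lambda_i^{-1}}+1/N.$$
Telescoping gives $|F_1(s_1)-\mathbb E_\pi g|\le CH^2\sqrt{\chi\ell/n}+H/N$. ∎

For Step 2, write $R(\tau)=\sum_h\mathbb E_\pi\big[\mathbb P_h(D_h(s,\cdot)^2)(s,a)\big]$. Replace the inner expectation by the ridge prediction from the first coverage run, truncated to $[0,H^2]$. By (6) for the list $\{f^2:f\in\mathcal F\}$, this changes $R$ by at most $CH^3\sqrt{\chi\ell/N}\le H^2/4$. Estimate the result within $H^2/4$ by Lemma A.1, and accept $\tau$ if the estimate is at most $8.5H^2$.

For Step 3(a), estimate $M_t(f)$ by fresh rollouts of the earlier policies and add $1.5B^{-2}I$. All entries are bounded by $\mathsf{poly}$, so Hoeffding's inequality gives the required accuracy. Step 3(b) follows from Lemma A.1, since each stage's integrand is indexed by two members of $\mathcal V$.

For Step 3(c), use an empirical average over fresh rollouts and add $\lambda I/2$. The matrix $A_t(z)$ is a quadratic polynomial in the scalar $V^t_{h+1}(z)\in[0,H]$. Estimating its three coefficients and $A_t(\circ)$ therefore gives accuracy uniformly in $z$. Using the same rollouts for all $z$ ensures $\widetilde A_t(z)\succeq\widetilde A_t(\circ)$.

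## Appendix B. High Probability Events

**The crude estimate.** Let $\Lambda'$ be the Gram matrix of the second coverage run, and condition on that run. Along the first run, the variables $\|\phi_k\|^2_{\Lambda'^{-1}}$ lie in $[0,1]$ and have conditional means at most $\chi/N$. The martingale Chernoff bound gives $\operatorname{tr}(\Lambda'^{-1}\Lambda)\le C\chi$, and hence $\Lambda\preceq C\chi\Lambda'$. Together with (6), this yields
$$\|(\bar\nu-\nu)f\|\le C\|f\|_\infty\sqrt{\chi\ell/N}\tag{8}$$
for any list of $e^{O(\ell)}$ functions chosen independently of the second run.

**Decomposition.** Put $\widehat\Sigma(z)=N^{-1}\sum_kW^k(z)x_kx_k^\top$. From (2), $(\widehat\nu-\nu)f=\zeta(f)+\rho(f)$, where
$$\zeta(f)=\frac1N\sum_k\int f(z)W^k(z)\Sigma(z)^{-1}x_k\,(\delta_{s'_k}-x_k^\top\nu)(dz),$$
$$\rho(f)=\int f(z)\Sigma(z)^{-1}\big(\Sigma(z)-\widehat\Sigma(z)\big)(\bar\nu-\nu)(dz).$$
Define $\zeta^\circ$ and $\rho^\circ$ likewise for $\widehat\nu^\circ$.

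**The remainder.** As in Appendix A.2, the $N/T$ episodes of $\pi^i$ estimate $A_i(z)$ within $\lambda$, uniformly in $z$. Hence $\|\Sigma(z)-\widehat\Sigma(z)\|\le3\lambda$. Since $\Sigma(z)\succeq\Sigma\succeq\lambda I$, the matrix
$$K_f(z)=f(z)\Sigma^{1/2}\Sigma(z)^{-1}\big(\Sigma(z)-\widehat\Sigma(z)\big)$$
has norm at most $3H\sqrt\lambda$. Its entries are chosen independently of the second coverage run. Applying (8) to each entry gives, for all $f\in\mathcal F$,
$$\|\rho(f)\|_\Sigma\le Cd^{3/2}H\sqrt{\lambda\chi\ell/N}\le N^{-1/2}.\tag{9}$$
The same argument bounds $\rho^\circ(f)$.

**Proof of Lemma 7.2.** Condition on Steps 1–3. The vector $\widetilde M(f)^{-1/2}\zeta(f)$ is a sum of independent centered terms of norm at most $\mathsf{poly}/N$. By the definition of $M_{t^*}(f)$, its covariance is at most $I/N$. So (7) gives
$$\|\zeta(f)\|_{\widetilde M(f)^{-1}}\le C\sqrt{\ell/N}\quad\text{for all }f\in\mathcal F.$$
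With (9), we obtain $|x^\top(\widehat\nu-\nu)f|\le b(x,f)$ for all $x$.

At every feature $x=x(s,a)$ we have $x^\top\nu(V-j)=x^\top\nu V-j$. Thus $\nu V$ satisfies condition 2 of $\mathcal C(V)$. Condition 1 follows from (8), and condition 3 from Definition 3.1. ∎

## Appendix C. Upper Bounds

### C.1 Total Variation of Values

**Lemma C.1.** Let $V_h:\mathcal S\to[0,H]$ satisfy $\sum_h\mathbb E_\pi(\mathbb P_hV_{h+1}(s,a)-V_h(s))_+\le H$. Then
$$\sum_h\mathbb E_\pi\big(V_{h+1}(s')-V_h(s)\big)^2\le3H^2.$$

*Proof.* Put $Y_h=H-V_h(s_h)\in[0,H]$. Sum the identity
$$(Y_{h+1}-Y_h)^2=Y_{h+1}^2-Y_h^2+2Y_h(Y_h-Y_{h+1})$$
and take expectations. The telescoping part contributes at most $H^2$, and the rest at most $2H^2$. ∎

By Lemma 7.2 and condition 1 of the confidence set,
$$|e_h|\le CH\sqrt{\chi\ell/N}\,\|x\|+1/N.\tag{10}$$
Consequently, for every query and every policy $\pi$,
$$\sum_h\mathbb E_\pi|e_h|\le\eta:=CH^2\chi\sqrt{\ell/N}\le\frac1{dH^2}.\tag{11}$$

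True values lie in $[0,H]$, so truncation does not increase errors. Backward induction gives
$$|\widehat V_h(s)-V_h^\pi(s)|\le\mathbb E_\pi\Big[\sum_{i\ge h}|e_i|\ \Big|\ s_h=s\Big]\tag{12}$$
for the evaluated policy, and for $\pi=\widehat\pi$ in planning. In planning, $\widehat V_h(s)\ge[\phi(s,a)^\top w_h]_{[0,H]}$ for every $a$. The same induction then gives, for every policy $\pi$,
$$\big(V_h^\pi(s)-\widehat V_h(s)\big)_+\le\mathbb E_\pi\Big[\sum_{i\ge h}|e_i|\ \Big|\ s_h=s\Big].\tag{13}$$

### C.2 Proof of Lemma 7.3

Rewards are nonnegative, so $\mathbb P_h\widehat V_{h+1}-\widehat V_h\le|e_h|$ along $\pi$. By (11) and Lemma C.1, the target $\tau=(\pi,\widehat V)$ has $R(\tau)\le6H^2+2H\le8H^2$. It therefore belongs to $\mathcal T$, and Lemma 7.1 gives $J(\tau)\le CdH\iota$.

Rounding contributes at most $H/N$, which we omit below. Write $b_h=b(x,D_h(s,\cdot))$. Condition 2 of the confidence set gives $|e_h|\le2b_h$, and
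$$\sum_h\mathbb E_\pi[u\,b_h^2]\le\frac{C\ell\vartheta}NJ(\tau)\le\frac{C\ell\vartheta dH\iota}N.\tag{14}$$
We divide the steps into three types.

*Steps with $\|x\|>B$.* We have $\mathbb E_\pi[\|x\|\mathbf 1\{\|x\|>B\}]\le\chi/B$. By (10), these steps contribute at most $C\sqrt{\ell/N}$.

*Steps with $\|x\|\le B$ and $\|x\|_{\Sigma^{-1}}>\alpha$.* Here $1/u=u\|x\|^2_{\Sigma^{-1}}/\alpha^2$. The expected sum of $1/u$ over these steps is thus at most $J(\tau)/\alpha^2\le CH\iota/\kappa$. By Cauchy–Schwarz and (14), they contribute at most
$$C\iota\sqrt{\frac{d\ell\vartheta H^2}{\kappa N}}=C\iota\sqrt{\frac{d\ell H^{7/2}}{\sqrt\kappa\,N}}.$$

*The remaining steps.* Here $u=1$. Cauchy–Schwarz and (14) bound their contribution by $C\sqrt{d\iota\ell\vartheta H^2/N}$. Alternatively, $|e_h|\le\beta_h\|x\|_{\Sigma^{-1}}$ bounds it by $\sqrt{J(\tau)\sum_h\beta_h^2}$.

Adding the three contributions proves the lemma. ∎

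### C.3 Proof of Lemma 7.4

Put $y_{k,h}=W^k(\circ)\Sigma^{-1/2}x_k$ at stage $h$, and
$$\xi_h(f)=\Sigma^{1/2}\zeta_h^\circ(f)=\frac1N\sum_ky_{k,h}\big(f(s'_k)-\mathbb P_hf(s_k,a_k)\big).$$
By construction, $\|y_{k,h}\|\le\alpha$ and $N^{-1}\sum_k\mathbb E[y_{k,h}y_{k,h}^\top]\preceq I$. Projection onto a convex set containing $\nu V$ does not increase the distance to $\nu V$. With (9), this gives
$$\beta_h\le\|\xi_h(\widehat V_{h+1})\|+N^{-1/2}.\tag{15}$$

**Checkpoints.** Let $L=\lceil H^{2/3}\rceil$. Fix a reward, and define $U$ backwards from $U_{H+1}=0$.

- If $L$ divides $h$, choose $U_h\in\mathcal V$ within $1/N$ of $V_h^*$. This is possible because the optimal action value is linear, with parameter of norm at most $2H\sqrt d$.
- Otherwise, put $U_h(s)=\max_a\mathbb P_hU_{h+1}(s,a)$.

Induction gives
$$V_h^*-L-1/N\le U_h\le V_h^*+1/N.$$
It follows that $\mathbb P_hU_{h+1}(s,a)\le U_h(s)+2/N$ for all $s,a,h$. Hence Lemma C.1 applies to $U$ along every policy.

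As the reward varies, there are at most $|\mathcal V|^{H^{1/3}}$ sequences $U$. Each individual $U_h$ has at most $|\mathcal V|$ possibilities. These lists do not depend on the data.

**The checkpoint part.** Stack the vectors $\xi_h(U_{h+1})$ over $h$. The result is a sum of independent centered vectors, one per episode. Different stages are uncorrelated, since their terms are martingale differences. Its covariance $\Gamma$ therefore satisfies
$$\|\Gamma\|\le H^2/N,\qquad\operatorname{tr}\Gamma\le3\alpha^2H^2/N,$$
where the trace bound uses Lemma C.1. Apply (7) with $m=C\ell H^{1/3}$ and take a union bound over the sequences. This gives
$$\sum_h\|\xi_h(U_{h+1})\|^2\le C\ell H^{7/3}/N.\tag{16}$$

**The residual.** The function $g=\widehat V_{h+1}-U_{h+1}$ belongs to a fixed list of at most $|\mathcal V|^2$ functions. Apply (7) with $m=C\ell$ to every member of this list, each with its own covariance.

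Consider a member that arises from a planning query. Apply (12) to $\widehat\pi$ and (13) to an optimal policy. By (11), $\mathbb E_\pi|\widehat V_{h+1}(s')-V^*_{h+1}(s')|\le2\eta$ for every policy $\pi$. Also,
$$g^2\le2(L+1)^2+2H|\widehat V_{h+1}-V_{h+1}^*|.$$
The covariance attached to this member is thus at most
$$N^{-1}\big(2(L+1)^2+4H\alpha^2\eta\big)I\preceq CL^2I/N.$$
So $\|\xi_h(g)\|^2\le CL^2\ell/N$. Summing over stages gives $C\ell H^{7/3}/N$. Together with (15) and (16), this proves the lemma. ∎

### C.4 Proofs of Theorems 6.1 and 6.2

For Theorem 6.1, combine (12) with Lemma 7.3 at $\kappa=1$, using the first entry of the minimum.

For Theorem 6.2, round the parameters of the optimal action values to $\mathcal N$. Their greedy policy $\widetilde\pi$ belongs to $\Pi$ and is $2H/N$-optimal. By (12) and (13),
$$V_1^*(s_1)-V_1^{\widehat\pi}(s_1)\le\frac{2H}N+\sum_h\mathbb E_{\widetilde\pi}|e_h|+\sum_h\mathbb E_{\widehat\pi}|e_h|.$$
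Apply Lemmas 7.3 and 7.4 with $\kappa=H^{1/3}$ and $\ell\le Cd\iota$. ∎

## Appendix D. Lower Bound

The instance combines the hypercube of actions of Zhou et al. (2021) with a planar grid of signal states. Each policy waits for one signal, and its own actions make that signal rare.

**Hard MDP Instance.** Let $k=\lfloor H^{1/4}\rfloor$, $G=\{1,\dots,k\}^2$ and $p=d-9$. The states are $z_i$ for $i\in G$, the initial state $z_0$ with label $0=(0,0)$, and an absorbing goal. The reward is $1$ at the goal and $0$ elsewhere.

Outside the goal, the action *stop* leads to the goal. The other actions are pairs $(j,y)\in G\times\{\pm1\}^p$. At stage $h$, action $(j,y)$ leads to $z_i$, for $i\in G$, with probability
$$q_{ji}+\Delta\langle\sigma_{h,i},y\rangle,\qquad q_{ji}=\frac{1+\|j-i\|^2}{8H},\qquad\Delta=\frac{240\epsilon}{pH^2}.$$
Otherwise it leads to $z_0$. The signs $\sigma_{h,i}\in\{\pm1\}^p$ are unknown.

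Since $\Delta p\le1/(16H)$, the probability of $z_i$ lies in $[q_{ji}/2,3q_{ji}/2]$. Also $\sum_iq_{ji}\le2k^4/(8H)\le1/4$, so $z_0$ has probability at least $5/8$.

For $i\in G$ and $y\in\{\pm1\}^p$, the class $\Pi_0$ contains the rule that stops at $z_i$ and plays $(i,y)$ elsewhere.

**Linear Parametrization.** Let $\psi(j)=(1,j,\|j\|^2)\in\mathbb R^4$. Use the features

- $(\psi(j),y,0,0)$ for action $(j,y)$ outside the goal;
- $(0,0,\psi(j),0)$ for stopping at $z_j$;
- $(0,0,0,1)$ at the goal.

Rewards and transitions are linear in these $d$ features. The rule $(i,y)$ is greedy for the linear function that gives action $(j,y')$ the score $\langle y',y\rangle-\|j-i\|^2$, and gives stopping at $z_j$ the score $p+1-2\|j-i\|^2$.

**Norm Assumption.** Work in the span of the features. By Kiefer & Wolfowitz (1960), some distribution on the features has a second-moment matrix $\Omega$ with $\|\phi\|^2_{\Omega^{-1}}\le d$ for every feature. Replace $\phi$ by $(d\Omega)^{-1/2}\phi$. Features now have norm at most $1$, and every linear function bounded by $1$ has a parameter of norm at most $\sqrt d$. The transformation does not depend on $\sigma$.

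**Evaluation Reveals the Signs.** Fix $i$, and consider policies using the rule $(i,y_h)$ at stage $h$. Their signal probabilities are
$$\omega_h=\frac1{8H}+\Delta\langle\sigma_{h,i},y_h\rangle\le\frac3{16H}.$$
Their value is
$$F(\omega)=\sum_h\omega_h(H-h-1)_+\prod_{t<h}(1-\omega_t).$$
Because $\sum_h\omega_h\le3/16$, we have $\partial F/\partial\omega_h\ge(13/16)^2(H-h-1)_+$. This is nonnegative for all $h$ and at least $H/8$ for $h\le H/2$. Thus $y_h=\sigma_{h,i}$ is best, and each wrong sign at a stage $h\le H/2$ loses at least $\Delta H/4$.

Estimate $(\sigma_{h,i})_h$ by the sequence $(y_h)_h$ with the largest estimated value. If all evaluations are accurate, this choice loses at most $2\epsilon$. Among its $p\lfloor H/2\rfloor\ge pH/3$ early signs, the fraction that are wrong is then at most
$$\frac{24\epsilon}{\Delta pH^2}=0.1.$$
Allowing for failure, the expected fraction is at most $0.2$.

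**The Signs Are Hard to Learn.** Flipping one coordinate of $\sigma_{h,i}$ affects only stage $h$. Under action $(j,y)$, it changes the probabilities of $z_i$ and $z_0$ by $2\Delta$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives at most
$$4\Delta^2\Big(\frac2{q_{ji}}+\frac85\Big)\le\frac{12\Delta^2}{q_{ji}}$$
per observation.

At most $8m$ lattice points lie at sup-distance $m\ge1$ from $j$. Hence
$$\sum_{i\in G}\frac1{1+\|j-i\|^2}\le C\log H\quad\text{for every }j.$$
By the chain rule, for any adaptive learner and any $\sigma$, the average divergence over flips of early signs is at most
$$\mathcal K=\frac{C\Delta^2NH\log H}{k^2}.$$

Draw $\sigma$ uniformly. Pairing instances that differ in one sign, and using Pinsker's and Jensen's inequalities, shows that the expected fraction of wrong early signs is at least $\frac12(1-\sqrt{\mathcal K/2})$. This is at most $0.2$ only if $\mathcal K\ge0.72$. Since $k^2\ge\sqrt H/4$ and $p\ge d/10$,
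$$N\ge\frac{ck^2}{\Delta^2H\log H}\ge\frac{c\,d^2H^{7/2}}{\epsilon^2\log H}.$$
This proves Theorem 6.3. ∎
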